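# Minimax Rates under the Prediction Sensitivity in High-Dimensional Errors-in-variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression when the design is observed with noise and may be collinear. Under conditions of Restricted Eigenvalue type, the price of this noise is governed by the $\ell_2$-norm of the regression vector. Under the weaker prediction sensitivity condition of Belloni, Rosenbaum and Tsybakov, the available bound contains the $\ell_1$-norm instead. We determine the minimax prediction risk as a function of the sensitivity, and find that neither norm describes it. At the usual scaling of the sensitivity, the $\ell_2$ rate is attainable only up to sparsity $(n/\log p)^{1/3}$, where a new regime begins. The optimal rate is attained in polynomial time, but not by the conic programming estimator or the compensated MU selector. We also show that, over arbitrary designs, the best sup-norm accuracy in the noiseless normal equations is governed by the geometric mean of the two norms.

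## 1 Introduction

Suppose that we observe $y\in\mathbb R^n$ and an $n\times p$ matrix $Z$ satisfying
$$y=X\theta^*+\xi,\qquad Z=X+W. \tag{1}$$
The design $X$ is deterministic and unknown, $\xi$ and $W$ are noises, and $\theta^*$ has at most $s$ non-zero components. We write
$$\Psi=\tfrac1nX^TX,\qquad \|\Delta\|^2=\Delta^T\Psi\Delta,\qquad \nu=\sqrt{\frac{\log p}{n}},$$
so that $\|\hat\theta-\theta^*\|^2$ is the prediction risk of an estimator $\hat\theta$. Given a diagonal matrix $\widehat D$ approximating the variances of the columns of $W$, set
$$S(\theta)=\tfrac1nZ^T(y-Z\theta)+\widehat D\theta .$$
The compensated MU selector of Rosenbaum and Tsybakov [16] minimises $|\theta|_1$ subject to $|S(\theta)|_\infty\le\mu|\theta|_1+\tau$, with $\mu,\tau\asymp\nu$. The conic estimator of Belloni, Rosenbaum and Tsybakov [4] minimises $|\theta|_1+\lambda_0t$ subject to $|S(\theta)|_\infty\le\mu t+\tau$ and $|\theta|_2\le t$, with $\lambda_0\in[1/2,2]$.

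Two fast prediction bounds are proved in [4] for the conic estimator. If the $\ell_1$-sensitivity of $\Psi$ satisfies $\kappa_1\ge c/s$ and $s\nu$ is small, then with high probability
$$\|\hat\theta-\theta^*\|^2\le Cs\nu^2(1+|\theta^*|_2)^2. \tag{2}$$
This condition excludes, for instance, repeated regressors. To cover such designs, [4] introduces the prediction sensitivity $\kappa_{\rm pr}\ge\sqrt{\kappa_1}$ and shows that
$$|\Psi(\hat\theta-\theta^*)|_\infty\le C\nu(1+|\theta^*|_1),\qquad \|\hat\theta-\theta^*\|^2\le \frac{C\nu^2}{\kappa_{\rm pr}^2}(1+|\theta^*|_1)^2. \tag{3}$$
A slow rate $C\nu(|\theta^*|_1^2+|\theta^*|_1)$, valid for all designs, is also given there.

Bounds of type (2) have been obtained for several other estimators [3, 5, 9, 12, 17], under Restricted Eigenvalue or $\ell_q$-sensitivity conditions. When its condition fails, the analysis in [3, Remark 1] also returns to the $\ell_1$-norm. Collinear designs are treated in [1, 11], for principal component regression and constrained least squares. Minimax rates for prediction from noisy test covariates, under source conditions, are derived in [8]. To our knowledge, the following two questions have not been considered.

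- If $X$ is observed, the Dantzig selector attains the rate $s\nu^2$ under either of the conditions $\kappa_1\ge c/s$ and $\kappa_{\rm pr}^2\ge c/s$. Is the gap between (2) and (3) due to the estimator, or does noise in the design separate the two conditions?
- Sensitivity bounds are obtained by controlling $|\Psi(\hat\theta-\theta^*)|_\infty$, the residual in the noiseless normal equations. How small can this residual be made for an arbitrary design?

We answer both. Over $s$-sparse vectors with $|\theta^*|_2\le R$, where $R\ge1$, and designs with $\kappa_{\rm pr}\ge\kappa$, the minimax prediction risk is of order
$$\psi=R^2\,(\kappa^2+\sqrt s\,\nu)\,\min\Big\{1,\frac{\nu^2}{\kappa^4}\Big\}. \tag{4}$$
For $\kappa^2\asymp1/s$ and $N=n/\log p$, this gives three regimes.

| Sparsity | Minimax risk | Best bound from [4] |
|---|---|---|
| $s\le N^{1/3}$ | $R^2s/N$ | $R^2s^2/N$ |
| $N^{1/3}\le s\le N^{1/2}$ | $R^2s^{5/2}/N^{3/2}$ | $R^2s^2/N$ |
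| $N^{1/2}\le s\le N$ | $R^2\sqrt{s/N}$ | $R^2s/\sqrt N$ |

Thus the two conditions lead to the same rate up to $s\asymp N^{1/3}$. Beyond this point, no estimator satisfies (2) under the prediction sensitivity condition. From $s\asymp N^{1/2}$ on, this condition gives no improvement over making no assumption at all.

For the second question, with Gaussian $W$ of known variances, we construct an estimator such that
$$|\Psi(\hat\theta-\theta^*)|_\infty\le C\nu\sqrt{(1+|\theta^*|_1)(1+|\theta^*|_2)}. \tag{5}$$
It uses neither $s$ nor the norms of $\theta^*$, and the resulting rate $Rs^{1/4}\nu$ is minimax optimal.

Sections 2 and 3 contain the assumptions and a structural property of $\kappa_{\rm pr}$. The estimators and upper bounds are in Section 4, and the minimax lower bounds are in Section 5. Section 6 shows that (3) cannot be improved for the estimators of [4, 16]. Proofs are given in the appendices, and auxiliary results in the Supplementary Material.

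## 2 Assumptions on the model

A random vector $\zeta$ is called 1-subgaussian if $\mathbb E\exp(v^T\zeta)\le\exp(|v|_2^2/2)$ for all $v$. We choose the units of $y$ and $Z$ so that both noise levels equal one. Throughout, $p\ge2$ and $\nu\le1$.

- **(A1)** The matrix $X\ne0$ is deterministic and $\max_j\frac1n\sum_iX_{ij}^4\le m_4$.
- **(A2)** The $\xi_i$ are independent, centred and 1-subgaussian.
- **(A3)** The rows of $W$ are independent, centred and 1-subgaussian, each with uncorrelated components. The matrix $W$ is independent of $\xi$.
- **(A4)** With $\sigma_j^2=\frac1n\sum_i\mathbb EW_{ij}^2$, we are given a non-random matrix $\widehat D={\rm diag}(\hat\sigma_j^2)$ such that $\max_j|\hat\sigma_j^2-\sigma_j^2|\le b$, where $0\le b\le c_b\nu$.

These differ from the assumptions of [4] in two respects, both used only for sample splitting. First, we bound fourth rather than second moments of the columns, as [4] does for missing data. Second, $\widehat D$ may be estimated, but from an independent sample, on which we condition.

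The letters $c,C$ denote positive constants depending only on $m_4$ and $c_b$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry.

## 3 Sensitivities

For $J\subset\{1,\dots,p\}$ and $u\ge1$, let $C_J(u)=\{\Delta:|\Delta_{J^c}|_1\le u|\Delta_J|_1\}$. The prediction sensitivity of [4] and its unrestricted version are
$$\kappa_{\rm pr}(s,u)=\min_{|J|\le s}\ \inf_{\Delta\in C_J(u),\,\|\Delta\|=1}|\Psi\Delta|_\infty,\qquad \kappa_*=\inf_{\|\Delta\|=1}|\Psi\Delta|_\infty .$$
Replacing $\|\Delta\|=1$ by $|\Delta|_1=1$ in the first formula gives the sensitivity $\kappa_1(s,u)$ of Gautier and Tsybakov [10]. Clearly $\kappa_*\le\kappa_{\rm pr}(s,u)$.

The next lemma shows that there are only two ways for $\kappa_{\rm pr}$ to be large.

**Lemma 1.** *Let $u\ge1$. At least one of the following holds:*

*(a) $\kappa_{\rm pr}(s,u)=\kappa_*$;*

*(b) $\kappa_{\rm pr}(s,u)\,\big(|\Delta_J|_1-u^{-1}|\Delta_{J^c}|_1\big)\le\|\Delta\|$ for all $\Delta$ and all $|J|\le s$.*

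Property (b) is the compatibility condition, in the form used in [7]. Hence the designs that the prediction sensitivity adds to the classical theory are of type (a). They have a dual description.

**Lemma 2.** *Let $\kappa>0$. Then $\kappa_*\ge\kappa$ if and only if for every $\Delta$ there is $\delta$ with $X\delta=X\Delta$ and $|\delta|_1\le\|\Delta\|/\kappa$.*

Both lemmas are proved in Section S2. The proof of Lemma 1 examines the extremal vector of the compatibility constant, which Bellec [2] used to obtain lower bounds for the Lasso.

Our upper bounds use $u=3/2$, which gives the weakest of the conditions appearing in [4]. Our lower bounds use $\kappa_*$. The results therefore apply to every $u\ge3/2$.

## 4 Estimator based on a pilot and a linear program

For $R\ge1$, set $\lambda=A_1\nu R$ and
$$\Theta_R=\{\theta:\ |\theta|_2\le2R,\ \nu|\theta|_1\le2R\}.$$
A *pilot of radius $R$* is an estimator $\tilde\theta\in\Theta_R$ such that
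$$S(\tilde\theta)^T(\theta-\tilde\theta)\le\lambda(|\theta|_1-|\tilde\theta|_1)+\nu^2R^2\qquad\text{for all }\theta\in\Theta_R. \tag{6}$$
This is an approximate stationary point of the corrected Lasso of Loh and Wainwright [12, 13], with an added Euclidean constraint. Section S1 shows how to find one in polynomial time.

Next, we form two samples. Draw independent Bernoulli$(1/2)$ variables $\omega_i$. In the first sample, the $i$-th rows of $y$ and $Z$ are multiplied by $\sqrt2\,\omega_i$. In the second, they are multiplied by $\sqrt2(1-\omega_i)$. Let $S_1,S_2$ be the corresponding versions of $S$.

Compute a pilot $\tilde\theta_R$ from the first sample, and let $(\hat\delta_R,\hat t_R)$ solve the linear program
$$\text{minimise } t\quad\text{over }(\delta,t)\text{ such that}\quad |\delta|_1\le t,\quad |S_2(\tilde\theta_R+\delta)|_\infty\le A_2\nu(R+t). \tag{7}$$
This program is always feasible. It is the linear programming form of the compensated MU selector found in [4], recentred at the pilot. Our estimator is
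$$\hat\theta_R=\tilde\theta_R+\hat\delta_R .$$
A version that does not need $R$ is $\hat\theta_{\hat R}$, where $\hat R$ minimises $R+\hat t_R$ over $R\in\{1,2,4,\dots,2^{p-1}\}$. The tuning constants $A_1$, and then $A_2$, are taken large enough depending on $m_4$ and $c_b$.

**Theorem 1.** *Assume (A1)–(A4). Let $\theta^*$ be $s$-sparse with $s\nu^2\le1$, and let $R\ge\max(1,|\theta^*|_2)$. There is a constant $K=K(m_4,c_b)$ such that each of the following holds with probability at least $1-1/p$.*

*(i) If $\kappa_{\rm pr}(s,3/2)\ge\kappa$ and $K\nu\le\kappa^2\le1$, then*
$$\|\hat\theta_R-\theta^*\|^2\le\frac{C\nu^2}{\kappa^2}\Big(R^2+\frac{\nu}{\kappa^2}R\,|\theta^*|_1\Big). \tag{8}$$

*(ii) If in addition $\kappa_*\ge\kappa$ and $|\theta^*|_2\le2^{p-1}$, then $\hat\theta_{\hat R}$ satisfies (8) with $R$ replaced by $1+|\theta^*|_2$.*

*(iii) With no sensitivity condition, a pilot $\tilde\theta$ of radius $R$ computed from the whole sample satisfies*
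$$\|\tilde\theta-\theta^*\|^2\le C\nu R\,(|\theta^*|_1+\nu R). \tag{9}$$

Since $|\theta^*|_1\le\sqrt sR$, the rate (4) is attained by $\hat\theta_R$ when $\kappa^2\ge K\nu$, and by the pilot otherwise. This requires knowing $R$ and which of the two cases holds, but not $s$.

Part (iii) is an auxiliary result obtained by standard arguments. The gain in (8) comes from the second step. The pilot is independent of the second sample, so it contributes to the noise in (7) only through its $\ell_2$-norm. The correction contributes through its $\ell_1$-norm, but by Lemma 2 a small correction suffices.

Splitting the rows can be avoided if $X$ is measured twice, as $X+W^{(1)}$ and $X+W^{(2)}$. We then assume that $W^{(1)},W^{(2)},\xi$ are independent and that (A3) and (A4) hold for each measurement. We define $S_1,S_2$ from the two measurements and the same $y$.

When the entries $W_{ij}\sim\mathcal N(0,\sigma_j^2)$ are independent with known variances, one measurement suffices. Indeed, we can draw an independent copy $W'$ of $W$ and use $Z+W'$ and $Z-W'$. This is Nemirovski's cloning device [14], and it changes only the constants.

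**Theorem 2.** *Assume (A1) and (A2), and that two measurements are available as above. Let $\theta^*$ be $s$-sparse with $s\nu^2\le1$, and let $R\ge\max(1,|\theta^*|_2)$. With probability at least $1-1/p$,*
$$|\Psi(\hat\theta_R-\theta^*)|_\infty\le C\nu\sqrt{R(R+|\theta^*|_1)}.$$
*If $|\theta^*|_2\le2^{p-1}$, then $\hat\theta_{\hat R}$ satisfies (5) with the same probability.*

## 5 Minimax lower bounds for arbitrary estimators

For the lower bounds, it is enough to consider Gaussian noise.

- **(A5)** The variables $\xi_i\sim\mathcal N(0,1)$ and $W_{ij}\sim\mathcal N(0,\sigma_j^2)$ are independent, $1-b\le\sigma_j^2\le1$, and $\widehat D$ is the identity.

Let $\mathcal M=\mathcal M(s,R,\kappa,b)$ be the set of models (1) satisfying (A1), (A5) and $\kappa_*\ge\kappa$, in which $\theta^*$ is $s$-sparse and $|\theta^*|_2\le R$. Set
$$\rho=\min\Big\{1,\frac{b+n^{-1/2}}{\kappa^2}\Big\}.$$

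**Theorem 3.** *There are constants $c,C>0$, depending only on $m_4$, with the following property. Let $n,p\ge C$, $2\le s\le p^{1/3}$, $s\nu^2\le1$, $R\ge1$ and $0<\kappa\le c$. Then*
$$\inf_{\hat T}\ \sup_{\mathcal M}\ \mathbb P\Big[\|\hat T-\theta^*\|^2\ge cR^2(\kappa^2+\sqrt s\,\nu)\rho^2\Big]\ge\frac1{10}, \tag{10}$$
*where the infimum is over all, possibly randomised, estimators. If $\kappa^2\le\nu/96$, then (10) holds with $\rho$ replaced by 1, even for $b=0$.*

**Corollary 1.** *Under the conditions of Theorem 3, the following minimax rates hold in probability, up to constants.*

*(i) Under (A1)–(A4) with $b=\nu$, and $\kappa_{\rm pr}(s,u)\ge\kappa$ for some $u\ge3/2$, the rate of $\|\hat T-\theta^*\|^2$ is (4).*

*(ii) Under (A1) and (A5) with $b=0$, and no sensitivity condition, the rate of $|\Psi(\hat T-\theta^*)|_\infty$ is $Rs^{1/4}\nu$.*

Part (i) combines Theorems 1 and 3. The upper bound in (ii) is Theorem 2. For the lower bound, apply the last assertion of Theorem 3 with $\kappa^2$ a small multiple of $\nu$, and use $|\Psi\Delta|_\infty\ge\kappa_*\|\Delta\|$.

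The accuracy $b\asymp\nu$ in (i) is the one assumed in [4]. If the variances are known exactly, our two prediction bounds may differ by a factor of order $\log p$, a gap that we do not close. The three regimes are therefore not caused by uncertainty about the variances.

The designs in the proof have rank three. A weak factor is spread over many columns that cannot be located. It can also be reached through visible columns, but only with large coefficients, which amplify the noise. The difficulty is that a dense estimator of large norm might exploit the hidden columns without locating them. Lemma 6 excludes this by comparing two hidden sets with their union.

## 6 Lower bound for the linear and conic programming estimators

With high probability, $\theta^*$ is feasible for the compensated MU selector, and $(\theta^*,|\theta^*|_2)$ is feasible for the conic program [4, Lemma 3]. Both estimators then satisfy $|\hat\theta|_1\le3|\theta^*|_1$. This property alone prevents optimality.

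**Theorem 4.** *Let the conditions of Theorem 3 hold and let $A\ge1$. Suppose that $\mathbb P[\,|\hat T|_1\le A|\theta^*|_1]\ge9/10$ in every model satisfying (A1) and (A5). Then*
$$\sup_{\mathcal M}\ \mathbb P\Big[\|\hat T-\theta^*\|^2\ge cA^{-2}R^2s\kappa^2\rho^2\Big]\ge\frac1{10}.$$

For $b=\nu\le\kappa^2$, this lower bound is of order $R^2s\nu^2/\kappa^2$, which is the worst-case value of the prediction bound in (3). It exceeds the minimax rate by a factor at least of order $\sqrt s$.

## Appendix A. Bounds on stochastic error terms

Let $D={\rm diag}(\sigma_j^2)$ and $\widehat\Gamma=\frac1nZ^TZ-\widehat D$, so that $S(\theta+\delta)=S(\theta)-\widehat\Gamma\delta$.

**Lemma 3.** *Assume (A1)–(A4), and let $\theta$ be a random vector independent of $W$. Each of the following holds with probability at least $1-p^{-10}$:*
$$|S(\theta)+\Psi(\theta-\theta^*)|_\infty\le C\nu\,(1+|\theta|_2+\|\theta-\theta^*\|), \tag{11}$$
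$$|\widehat\Gamma-\Psi|_\infty\le C\nu, \tag{12}$$
$$\Delta^T\widehat\Gamma\Delta\ge\tfrac12\|\Delta\|^2-C\nu|\Delta|_1(|\Delta|_2+\nu|\Delta|_1)\quad\text{for all }\Delta. \tag{13}$$

*Proof.* The vector in (11) equals
$$\tfrac1nX^T\xi-\tfrac1nX^TW\theta-\tfrac1nW^TX(\theta-\theta^*)+\tfrac1nW^T\xi-(\tfrac1nW^TW-D)\theta+(\widehat D-D)\theta .$$
We bound the terms separately, conditioning on $\theta$ in those that contain it. The coordinates of the first three are subgaussian with variance parameters at most $C/n$, $C|\theta|_2^2/n$ and $\|\theta-\theta^*\|^2/n$. The coordinates of the next two are averages of independent centred subexponential variables, with norms at most $C$ and $C|\theta|_2$. The last term is at most $b|\theta|_2$ in sup-norm.

Since $\nu\le1$, Bernstein's inequality and the union bound give (11). The same argument, applied entrywise, gives (12).

For (13), fix $J$ with $|J|=k$. Let $v$ be a unit vector supported on $J$, and let $w$ be a unit vector in the span of the columns of $X$ indexed by $J$. Then $w^TWv$ is 1-subgaussian, and $\frac1n|Wv|_2^2-v^TDv$ is an average of independent centred subexponential variables.

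Take $1/4$-nets of the two spheres, each of cardinality at most $9^k$, and a union bound over $J$ and $k$. With probability at least $1-p^{-10}$, for all $k\ge1$ and all $k$-sparse $v$,
$$\tfrac2n|v^TX^TWv|\le C\nu\sqrt k\,\|v\||v|_2\le\tfrac12\|v\|^2+C\nu^2k|v|_2^2,$$
$$|v^T(\tfrac1nW^TW-\widehat D)v|\le C(\nu\sqrt k+\nu^2k)|v|_2^2 .$$
For $k>p$, these bounds follow from the case $k=p$. Hence the quadratic forms of
$$B_1=\tfrac12\Psi+\tfrac1n(X^TW+W^TX)+C\nu^2kI,\qquad B_2=\tfrac1nW^TW-\widehat D+C(\nu\sqrt k+\nu^2k)I$$
are non-negative on $k$-sparse vectors. By the case $k=1$, their diagonal entries are at most $C(1+\nu^2k)$ and $C(\nu\sqrt k+\nu^2k)$ respectively.

We pass to all vectors by Maurey's sampling argument, as in Oliveira's transfer principle [15]. Let $\Delta\neq0$ and $k\ge2$. Let $V$ be the average of $k$ independent vectors, each equal to $|\Delta|_1{\rm sign}(\Delta_j)e_j$ with probability $|\Delta_j|/|\Delta|_1$. For $B\in\{B_1,B_2\}$,
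$$0\le\mathbb EV^TBV\le(1-1/k)\Delta^TB\Delta+k^{-1}|\Delta|_1^2\max_jB_{jj},$$
so that $\Delta^TB\Delta\ge-2k^{-1}|\Delta|_1^2\max_jB_{jj}$.

Put $r=|\Delta|_1/|\Delta|_2$. Apply this to $B_1$ with $k=\lceil2r/\nu\rceil$ and to $B_2$ with $k=\lceil2r^2\rceil$. Adding the two inequalities gives (13). $\square$

## Appendix B. Proofs of Theorem 1 and Theorem 2

Call $R$ *valid* if $R\ge\max(1,|\theta^*|_2)$. For valid $R$ we have $\nu|\theta^*|_1\le\nu\sqrt sR\le R$, so $\theta^*\in\Theta_R$.

**Lemma 4.** *Let $R$ be valid. Suppose that (13) holds, and that (11) holds for $\theta=\theta^*$. Then any pilot satisfies (9), and with $\Delta=\tilde\theta-\theta^*$,*
$$\tfrac12\|\Delta\|^2\le\lambda\big(|\theta^*|_1-|\tilde\theta|_1+0.1|\Delta|_1\big)+\nu^2R^2. \tag{14}$$

*Proof.* Taking $\theta=\theta^*$ in (6) gives
$$\Delta^T\widehat\Gamma\Delta\le S(\theta^*)^T\Delta+\lambda(|\theta^*|_1-|\tilde\theta|_1)+\nu^2R^2 .$$
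We have $|S(\theta^*)|_\infty\le C\nu R$ and $|\Delta|_2+\nu|\Delta|_1\le6R$. Thus (13) yields (14) if $A_1$ is large enough. Since $|\Delta|_1\le|\tilde\theta|_1+|\theta^*|_1$, the right side of (14) is at most $1.1\lambda|\theta^*|_1+\nu^2R^2$. This gives (9). $\square$

Theorem 1(iii) follows.

We now turn to the two samples. Denote by $\Psi_l$, $\widehat\Gamma_l$ and $\|\cdot\|_{(l)}$ the objects attached to sample $l=1,2$. With two measurements, $\Psi_1=\Psi_2=\Psi$.

With split rows, the entries of $\Psi_l-\Psi$ are Rademacher sums whose squared coefficients add up to at most $m_4/n$. By Hoeffding's inequality, with probability at least $1-p^{-10}$,
$$|\Psi_l-\Psi|_\infty\le C\nu,\qquad l=1,2, \tag{15}$$
and the average noise variances in each sample are within $C\nu$ of the $\sigma_j^2$. Conditionally on such a split, the two samples are independent, and each satisfies (A1)–(A4) with modified constants.

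We work on the event where, in addition:

- (12) and (13) hold in both samples;
- (11) holds in both samples for $\theta=\theta^*$;
- (11) holds in the second sample for each of the at most $p$ pilots used.

This event has probability at least $1-(p+7)p^{-10}\ge1-1/p$.

For any of these pilots and any $\delta$, put $\Delta=\tilde\theta_R+\delta-\theta^*$. From (11), (12) and $\|\delta\|_{(2)}\le C|\delta|_1$, we get
$$|S_2(\tilde\theta_R+\delta)+\Psi_2\Delta|_\infty\le C_0\nu\big(R+|\delta|_1+\|\Delta\|_{(2)}\big), \tag{16}$$
where $C_0$ does not depend on $A_2$. We take $A_2\ge\max(1,C_0)$.

**Lemma 5.** *Let $R$ be valid and $\bar t=R+\hat t_R$. For every radius $R'$ in use such that $R'+\hat t_{R'}\le\bar t$,*
$$|\Psi_2(\hat\theta_{R'}-\theta^*)|_\infty\le C\nu\bar t .$$

*Proof.* Let $\Delta=\hat\theta_{R'}-\theta^*$ and $G=|\Psi_2\Delta|_\infty$. By (7) and (16), $G\le C\nu(\bar t+\|\Delta\|_{(2)})$. Moreover,
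$$\nu|\Delta|_1\le2R'+\nu\hat t_{R'}+R\le3\bar t,\qquad \|\Delta\|_{(2)}^2\le G|\Delta|_1.$$
Thus $G\le C\nu\bar t+C\sqrt{\nu\bar tG}$, which implies the lemma. $\square$

**Proof of Theorem 1(i) and (ii).** Let $\tilde\Delta=\tilde\theta_R-\theta^*$. By Lemma 1, there are two cases to consider.

*Case 1: $\kappa_*\ge\kappa$.* The quantities $\Psi_l\Delta$ and $\|\Delta\|_{(l)}$ depend on $\Delta$ only through $X\Delta$. Replace $\Delta$ by the vector given by Lemma 2 and apply (15). This yields
$$\big|\|\Delta\|_{(1)}^2-\|\Delta\|^2\big|\le\frac{C\nu}{\kappa^2}\|\Delta\|^2,\qquad |(\Psi_2-\Psi)\Delta|_\infty\le\frac{C\nu}{\kappa}\|\Delta\| .$$
For $K$ large enough, it follows that
$$\|\Delta\|^2\le2\|\Delta\|_{(1)}^2,\qquad |\Psi_2\Delta|_\infty\ge\tfrac\kappa2\|\Delta\|\qquad\text{for all }\Delta. \tag{17}$$

By Lemma 2, there is $\delta$ with $X(\tilde\Delta+\delta)=0$ and $|\delta|_1\le\|\tilde\Delta\|/\kappa$. By (16), the pair $(\delta,|\delta|_1)$ is feasible for (7). Using (17) and Lemma 4 for the first sample, we obtain
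$$\hat t_R^{\,2}\le C\kappa^{-2}\nu R(|\theta^*|_1+\nu R).$$
Lemma 5 and (17) give $\|\hat\theta_R-\theta^*\|\le C\nu(R+\hat t_R)/\kappa$. Since $\nu^2\le\kappa^2$, this proves (8).

For (ii), take for $R$ the smallest valid point of the grid, so that $R\le2(1+|\theta^*|_2)$, and apply Lemma 5 with $R'=\hat R$.

*Case 2: property (b) of Lemma 1 holds with $u=3/2$.* We show that the pilot is already accurate and that the second step leaves it unchanged. Let $J$ be the support of $\theta^*$. From (14) for the first sample,
$$\tfrac12\|\tilde\Delta\|_{(1)}^2+0.1\lambda|\tilde\Delta|_1\le1.2\lambda\big(|\tilde\Delta_J|_1-\tfrac23|\tilde\Delta_{J^c}|_1\big)+\nu^2R^2\le\frac{1.2\lambda}{\kappa}\|\tilde\Delta\|+\nu^2R^2 .$$
For $K$ large, (15) gives $\|\tilde\Delta\|\le\|\tilde\Delta\|_{(1)}+\kappa|\tilde\Delta|_1/24$. Substituting this and using $\kappa\le1$, we get
$$\tfrac14\|\tilde\Delta\|_{(1)}^2+0.05\lambda|\tilde\Delta|_1\le C\nu^2R^2/\kappa^2.$$
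Hence, for $K$ large,
$$\|\tilde\Delta\|\le C\nu R/\kappa,\qquad |\tilde\Delta|_1\le C\nu R/\kappa^2\le R/2. \tag{18}$$

The points $\tilde\theta_R\pm(R/2)e_j$ are therefore within $\ell_1$-distance $R$ of $\theta^*$, and so belong to $\Theta_R$. Inserting them in (6) gives $|S_1(\tilde\theta_R)|_\infty\le\lambda+2\nu^2R$. Now
$$S_2(\tilde\theta_R)=S_1(\tilde\theta_R)+S_2(\theta^*)-S_1(\theta^*)-(\widehat\Gamma_2-\widehat\Gamma_1)\tilde\Delta .$$
By (11), (12), (15) and (18), the sup-norm of this vector is at most $C\nu R$, with $C$ independent of $A_2$. For $A_2$ large, $(0,0)$ is feasible for (7). Thus $\hat\theta_R=\tilde\theta_R$, and (8) follows from (18). $\square$

**Proof of Theorem 2.** Let $R$ be valid, $\tilde\Delta=\tilde\theta_R-\theta^*$ and $M=\sqrt{R(R+|\theta^*|_1)}$. Lemma 4 gives $\|\tilde\Delta\|^2\le C\nu M^2$.

Let $\delta$ minimise $\frac12\|\tilde\Delta+\delta\|^2+\nu M|\delta|_1$. The first order conditions, and comparison with $\delta=0$, give
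$$|\Psi(\tilde\Delta+\delta)|_\infty\le\nu M,\qquad|\delta|_1\le CM,\qquad\|\tilde\Delta+\delta\|\le CM .$$
By (16), the pair $(\delta,C'M)$ is feasible for (7) for some constant $C'$. Hence $R+\hat t_R\le CM$.

Lemma 5 with $R'=R$ proves the first assertion. For the second, take the smallest valid grid point as $R$, and $R'=\hat R$. $\square$

## Appendix C. Proofs of Theorem 3 and Theorem 4

We use random designs. Let $f_0,f_1,f_2$ be independent standard normal variables. A *factor model* $Q$ is specified by linear combinations $x_1,\dots,x_p$ and $\phi$ of these variables, and by noise variances as in (A5). The data are $n$ independent copies of $(y,z)=(\phi+\xi,\ x+w)$. Define
$$d_Q(\theta)=\big(\mathbb E(x^T\theta-\phi)^2\big)^{1/2}.$$
An estimator $\hat T$ is *$(\eta,\alpha)$-accurate* in $Q$ if $d_Q(\hat T)\le\eta$ with probability at least $1-\alpha$ under $Q$. Below, $o(1)$ tends to zero as $\min(n,p)\to\infty$, uniformly in all other quantities.

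The next lemma says that accuracy survives the deletion of columns that cannot be detected.

**Lemma 6.** *Let $Q$ be a factor model, and let $I$ be a set of at least $p/3$ indices $j$ with $x_j=0$ and $\sigma_j^2=1$. Let $1\le k\le p^{1/3}$ and $k\nu^2\le1$. Let $h$ be a linear combination of the factors such that, under $Q$,*
$${\rm Var}\,\mathbb E[h\,|\,y,z]+k({\rm Var}\,h)^2\le\nu^2/18. \tag{19}$$
*For $J\subset I$, let $Q_J$ be obtained from $Q$ by setting $x_j=h$ for $j\in J$, with $\phi$ unchanged. If $\hat T$ is $(\eta,\alpha)$-accurate in every $Q_J$ with $|J|\in\{k,2k\}$, then it is $(3\eta,3\alpha+o(1))$-accurate in $Q$.*

*Proof.* Choose $2k$ disjoint blocks of size $q=\lfloor p/(6k)\rfloor$ in $I$, and draw independently one uniform index in each. Let $J_1$ consist of the first $k$ indices and $J_2$ of the last $k$.

Put $v={\rm Var}\,h$. Observing $k$ further variables $h+w_j$ changes a conditional variance $v_0\le v$ of $h$ into $v_0/(1+kv_0)\ge v_0-kv^2$. Hence, by (19), we have ${\rm Var}\,\mathbb E[h|y,z]\le\nu^2/18$ both in $Q$ and in each $Q_{J_1}$.

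Lemma 8 in Section S3 therefore applies, and $kp^{1/6}/q\le12p^{-1/6}$ for large $p$. Identifying each model with the law of its data, we get
$${\rm TV}\big(\mathbb E_{J_2}Q_{J_1\cup J_2},\,Q_{J_1}\big)=o(1)\ \text{ for each }J_1,\qquad {\rm TV}\big(\mathbb E_{J_1}Q_{J_1},\,Q\big)=o(1). \tag{20}$$
The same holds with $J_1$ and $J_2$ exchanged.

Now draw $J_1,J_2$, and then draw the data from $Q_{J_1\cup J_2}$. By assumption and the first part of (20), each of the three events
$$d_{Q_{J_1}}(\hat T)\le\eta,\qquad d_{Q_{J_2}}(\hat T)\le\eta,\qquad d_{Q_{J_1\cup J_2}}(\hat T)\le\eta$$
fails with probability at most $\alpha+o(1)$.

Let $x^{(J)}$ be the vector of regressors in $Q_J$. Since $J_1$ and $J_2$ are disjoint, the regressors of $Q$ are
$$x=x^{(J_1)}+x^{(J_2)}-x^{(J_1\cup J_2)} .$$
By the triangle inequality, the three events together imply $d_Q(\hat T)\le3\eta$. Finally, by (20), the marginal law of the data is within $o(1)$ of $Q$ in total variation. $\square$

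### Reduction to factor models

Set $a=\frac14\min(1,m_4^{1/4})$ and $\gamma=4\kappa$. We may assume $\gamma\le a$. For $0\le t\le1/30$, consider the three columns
$$x_1=af_0,\qquad x_2=\gamma(f_1+e^tf_2),\qquad x_3=\gamma e^{-t}f_2. \tag{21}$$
Call a factor model *admissible* if it satisfies the following conditions.

- It contains the columns (21), in any positions.
- Every other column is a factor multiplied by a number in $[0,a]$.
- $\phi=x^T\theta^*$ for an $s$-sparse $\theta^*$ with $|\theta^*|_2\le R$.

Let $F$ be the $n\times3$ matrix of realised factors. With probability $1-o(1)$, we have $F^TF/n\succeq I/2$ and the empirical fourth moment of each factor is at most 4. On this event, the design of an admissible model satisfies (A1).

Furthermore, for $v=(v_0,v_1,v_2)$, the vector $Fv$ is the combination of the columns (21) with coefficients
$$v_0/a,\qquad v_1/\gamma,\qquad e^t(v_2-e^tv_1)/\gamma .$$
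Their $\ell_1$-norm is at most $2.6|v|_2/\gamma\le|Fv|_2/(\sqrt n\,\kappa)$. By Lemma 2, $\kappa_*\ge\kappa$. So, conditionally on such an $F$, the model belongs to $\mathcal M$, and $\|\theta-\theta^*\|^2\ge d_Q(\theta)^2/2$ for all $\theta$.

From now on, suppose that
$$\sup_{\mathcal M}\ \mathbb P\big[\|\hat T-\theta^*\|^2\ge\eta^2/2\big]<1/10 .$$
Then $\hat T$ is $(\eta,\alpha)$-accurate in every admissible model, with $\alpha=1/10+o(1)$. It remains to bound $\eta$ from below. Set
$$t_0=\frac1{30}\min\Big\{1,\frac{\max(b,n^{-1/2})}{\gamma^2}\Big\}\ge c\rho .$$

**Lemma 7.** *For $t\in\{0,t_0\}$, let $Q^t$ have first columns (21). Suppose that $\phi$ and the other columns are the same in both models and do not involve $f_2$. Then the noise variances can be chosen, in agreement with (A5), so that ${\rm TV}(Q^0,Q^{t_0})\le1/10$, with $\sigma_2^2,\sigma_3^2\ge1/2$ and all other $\sigma_j^2=1$. Moreover, for all $\theta$,*
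$$\gamma|\theta_2|\le t_0^{-1}\max\{d_{Q^0}(\theta),d_{Q^{t_0}}(\theta)\}. \tag{22}$$

*Proof.* Since ${\rm Cov}(x_2,x_3)=\gamma^2$ for every $t$, the covariance matrices of $(\phi,x)$ differ only in ${\rm Var}\,x_2$ and ${\rm Var}\,x_3$. Each difference is at most $3\gamma^2t_0$ in absolute value.

If $b\ge n^{-1/2}$, this is at most $\min(b,\gamma^2)/10$. We cancel each difference by lowering the corresponding noise variance in one of the models. The laws of the data then coincide.

If $b<n^{-1/2}$, we keep unit variances. The covariance matrices of $(y,z)$ dominate the identity, and their difference has squared Frobenius norm at most $1/(50n)$. Using $r-\log(1+r)\le r^2$ for $|r|\le1/2$, the Kullback–Leibler divergence between the samples is at most $1/100$. Pinsker's inequality gives the claim.

For (22), let $d$ be the maximum on the right side. The coefficients of $f_2$ give $\gamma|\theta_2+\theta_3|\le d$ and $\gamma|e^{2t_0}\theta_2+\theta_3|\le e^{t_0}d$. Subtracting, we get $\gamma|\theta_2|\le d/(e^{t_0}-1)\le d/t_0$. $\square$

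### Proof of Theorem 3

Let $k=s-1$. In Steps 1 and 2, $Q^t$ is as in Lemma 7, with $x_j=0$ for $j\ge4$.

*Step 1: $\gamma^2>\sqrt k\,\nu$.* Take $\phi=\beta f_1$ with $\beta=\gamma R/2$. Both $Q^0$ and $Q^{t_0}$ are admissible, with $\theta_2^*=R/2$, $\theta^*_3=-e^{2t}R/2$ and all other components zero.

Since $2\alpha+1/10<1$, some value $\theta$ of $\hat T$ has $d_{Q^t}(\theta)\le\eta$ for both $t$. The coefficient of $f_1$ gives $|\gamma\theta_2-\beta|\le\eta$. Together with (22), this yields $\eta\ge\beta t_0/2$.

*Step 2: $\gamma^2\le\sqrt k\,\nu$.* Take
$$\epsilon^2=\frac{a^2\nu}{10\sqrt k},\qquad \beta=\tfrac12\epsilon\sqrt kR,\qquad \phi=\tfrac12aRf_0+\beta f_1,\qquad h=\epsilon f_1. \tag{23}$$
For $J\subset\{4,\dots,p\}$ with $|J|\ge k$, the model $Q^t_J$ is admissible. Indeed, put the coefficient $R/2$ on $x_1$, and $R/(2\sqrt k)$ on $k$ of the columns in $J$.

We check (19) in $Q^t$. Conditioning also on $f_2$ can only increase the explained variance of $f_1$. Given $f_2$ and $z_1$, the information about $f_1$ consists of two observations with independent noises. The first is $\gamma f_1+w_2$. The second is $\beta f_1$ plus a noise of variance at least
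$$\frac{a^2R^2}{4}{\rm Var}(f_0\,|\,z_1)=\frac{a^2R^2}{4(1+a^2)}\ge \frac{a^2R^2}5.$$
The explained variance of $f_1$ is at most the sum of the two signal-to-noise ratios. Since $a\le1/4$, the left side of (19) is at most
$$\epsilon^2\Big(2\gamma^2+\frac{5\beta^2}{a^2R^2}\Big)+k\epsilon^4\le\Big(\frac{a^2}5+\frac{a^2}{80}+\frac{a^4}{100}\Big)\nu^2\le\frac{\nu^2}{18}. \tag{24}$$

By Lemma 6, $\hat T$ is $(3\eta,3/10+o(1))$-accurate in both $Q^0$ and $Q^{t_0}$. Since $6/10+1/10<1$, the argument of Step 1 gives $\eta\ge\beta t_0/6$.

In both steps, $\beta^2\ge cR^2(\kappa^2+\sqrt s\,\nu)$. This proves (10).

*Step 3: $\kappa^2\le\nu/96$, that is, $\gamma^2\le\nu/6$.* We now hide the third column of (21) as well. Keep $\epsilon,\beta,\phi$ from (23) and take unit noise variances. Let $Q$ have $x_1=af_0$, $x_2=\gamma(f_1+f_2)$ and all other columns zero. Choose disjoint sets $I,I'\subset\{3,\dots,p\}$, each of size at least $p/3$.

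For $J'\subset I'$ with $|J'|\in\{1,2\}$, let $Q_{J'}$ have $x_j=\gamma f_2$ on $J'$. Adding at least $k$ columns $\epsilon f_1$ in $I$ makes this model admissible. The bound (24) holds in $Q_{J'}$, because it was obtained conditionally on $f_2$. By Lemma 6, $\hat T$ is $(3\eta,3/10+o(1))$-accurate in every such $Q_{J'}$.

Apply Lemma 6 once more, to $Q$ and $I'$, with $h=\gamma f_2$ and with 1 in place of $k$. Conditioning on $f_0,f_1$ shows that the left side of (19) is at most $2\gamma^4\le\nu^2/18$. Hence $\hat T$ is $(9\eta,9/10+o(1))$-accurate in $Q$. In particular, $d_Q(\theta)\le9\eta$ for some $\theta$.

On the other hand, for all $\theta$,
$$d_Q(\theta)^2\ge(\gamma\theta_2-\beta)^2+\gamma^2\theta_2^2\ge\beta^2/2 .$$
Thus $\eta\ge\beta/13$, which proves the last assertion of the theorem. $\square$

### Proof of Theorem 4

Let $\epsilon=\gamma/(4A)$, $\beta=\epsilon\sqrt sR$ and $\phi=\beta f_1$. In the models of Lemma 7, set $x_j=\epsilon f_1$ for $4\le j\le s+3$, and $x_j=0$ for larger $j$. Both models are admissible, with coefficient $R/\sqrt s$ on these $s$ columns.

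In $Q^0$ we also have $\phi=(\beta/\gamma)(x_2-x_3)$. Applying the assumption on $\hat T$ to this second representation, we get $|\hat T|_1\le2A\beta/\gamma$ with probability at least $9/10-o(1)$.

Since $2\alpha+2/10+o(1)<1$, there is $\theta$ with $|\theta|_1\le2A\beta/\gamma$ and $d_{Q^t}(\theta)\le\eta$ for both $t$. The columns $\epsilon f_1$ contribute at most $\epsilon|\theta|_1\le\beta/2$ to the coefficient of $f_1$. Hence $\gamma|\theta_2|\ge\beta/2-\eta$, and (22) gives
$$\eta\ge\beta t_0/4\ge cA^{-1}R\sqrt s\,\kappa\rho.\qquad\square$$

## Supplementary Material

### S1 Computation of the pilot

Let $H=1+\|\widehat\Gamma\|_{\rm op}+|S(0)|_2/R$. Starting from $\theta=0$, iterate the convex step
$$\theta^+=\arg\min_{\vartheta\in\Theta_R}\Big\{-S(\theta)^T\vartheta+\frac H2|\vartheta-\theta|_2^2+\lambda|\vartheta|_1\Big\}.$$
With $d=\theta^+-\theta$, the optimality condition reads
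$$(S(\theta)-Hd)^T(\vartheta-\theta^+)\le\lambda(|\vartheta|_1-|\theta^+|_1),\qquad\vartheta\in\Theta_R. \tag{25}$$
We have $S(\theta^+)=S(\theta)-\widehat\Gamma d$, and $\Theta_R$ has diameter at most $4R$. So $\theta^+$ satisfies (6) as soon as $|d|_2\le\nu^2R/(8H)$, and we stop at that point.

Taking $\vartheta=\theta$ in (25) shows that each step decreases
$$\tfrac12\theta^T\widehat\Gamma\theta-S(0)^T\theta+\lambda|\theta|_1$$
by at least $H|d|_2^2/2$. This function vanishes at zero and is at least $-2HR^2$ on $\Theta_R$. The algorithm therefore stops within $1+256H^2\nu^{-4}$ steps. By (11) and (12), $H\le Cp(1+|\theta^*|_2/R)$ with high probability.

### S2 Properties of the sensitivities

*Proof of Lemma 1.* Fix a non-empty $J$ with $|J|\le s$, and signs $\varsigma_j$ for $j\in J$. Let
$$g(\Delta)=\sum_{j\in J}\varsigma_j\Delta_j-u^{-1}|\Delta_{J^c}|_1 .$$
This function is positively homogeneous and 1-Lipschitz for the $\ell_1$-norm, and $g(\Delta)\ge0$ implies $\Delta\in C_J(u)$. The set $\{g\ge1\}$ is a non-empty polyhedron, so its image under $X$ is closed. Hence $m=\min\{\|\Delta\|:g(\Delta)\ge1\}$ is attained at some $h$.

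Suppose that $m=0$ for some $J$ and some signs. Then $Xh=0$, and for any $\Delta$ we have $\Delta+th\in C_J(u)$ once $t\ge|\Delta|_1$. Adding $th$ changes neither $\Psi\Delta$ nor $\|\Delta\|$, so (a) holds.

Otherwise $m>0$ for all choices. By homogeneity, $\|\Delta\|\ge m\,g(\Delta)$ for all $\Delta$. In particular, $\|h+te_j\|\ge m(1-|t|)$ for all $j$ and $t$, with equality at $t=0$. The derivative of the left side at zero is $(\Psi h)_j/m$, so $|\Psi h|_\infty\le m^2$.

Since $h\in C_J(u)$ and $\|h\|=m$, we get $\kappa_{\rm pr}(s,u)\le m$. Choosing the $\varsigma_j$ to be the signs of the $\Delta_j$ gives (b). $\square$

*Proof of Lemma 2.* The equations $X\delta=X\Delta$ and $\Psi\delta=\Psi\Delta$ are equivalent. By linear programming duality,
$$\min\{|\delta|_1:\Psi\delta=\Psi\Delta\}=\max\{v^T\Psi\Delta:|\Psi v|_\infty\le1\}.$$
If $\kappa_*\ge\kappa$, every such $v$ has $\|v\|\le1/\kappa$, so the maximum is at most $\|\Delta\|/\kappa$. The converse follows from $\|\Delta\|^2=\delta^T\Psi\Delta\le|\delta|_1|\Psi\Delta|_\infty$. $\square$

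### S3 Chi-square divergence

The following second moment computation is of the kind used for sparse principal component detection in [6].

**Lemma 8.** *Let $(V,h)$ be a centred Gaussian vector, with $V$ non-degenerate and $h$ scalar of variance $v$. Let $U$ be an independent standard Gaussian vector whose coordinates form $k$ blocks of size $q$. Let $J$ consist of independent uniform indices, one from each block. Denote by $P$ and $P_J$ the laws of $n$ independent copies of $(V,U)$ and $(V,U+h\mathbf 1_J)$. If $k\nu^2\le1$, and both ${\rm Var}\,\mathbb E[h|V]$ and $kv^2$ are at most $\nu^2/18$, then*
$$\chi^2(\mathbb E_JP_J,P)\le\exp(kp^{1/6}/q)-1 .$$

*Proof.* After a linear change of variables, $V$ has identity covariance. Let $g={\rm Cov}(V,h)$, so that $|g|_2^2={\rm Var}\,\mathbb E[h|V]$. Extend $g$ and $\mathbf 1_J$ by zeros to all coordinates of $(V,U)$; they are then orthogonal.

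Under $P_J$, one observation has covariance $I+B_J$, where
$$B_J=M_JLM_J^T,\qquad M_J=[\,g,\ \mathbf 1_J],\qquad L=\begin{pmatrix}0&1\\1&v\end{pmatrix}.$$
We have $\|B_J\|_{\rm op}\le\sqrt k|g|_2+kv<1/2$. A Gaussian integration gives
$$\int\frac{dP_J\,dP_{J'}}{dP}=\det(I-B_JB_{J'})^{-n/2}.$$

Let $\ell=|J\cap J'|$ and $G=M_J^TM_{J'}={\rm diag}(|g|_2^2,\ell)$. Then
$$\det(I-B_JB_{J'})=\det(I_2-LG)\det(I_2+LG)=(1-\ell|g|_2^2)^2-\ell^2v^2\ge1-\ell\nu^2/6 .$$
As $\ell\nu^2\le1$, the integral is at most $\exp(n\ell\nu^2/6)=p^{\ell/6}$.

For independent $J,J'$, the overlap $\ell$ is binomial with parameters $k$ and $1/q$. Therefore $1+\chi^2\le(1+p^{1/6}/q)^k$, and the lemma follows. $\square$
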